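\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,bm,enumitem,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\btheta}{\bm\theta}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\soft}{soft}

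\begin{document}

\title[Minimax prediction of weakly locally stationary processes]
{Minimax rates for predicting weakly locally stationary processes at a date or over a period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider centred weakly locally stationary processes whose local spectral density is $\beta$-H\"older in time and bounded away from zero, and whose empirical covariances fluctuate at the usual rate in every $L^q$. Roueff and S\'anchez-P\'erez showed that their linear prediction coefficients of a fixed order can be estimated at the minimax rate $T^{-\beta/(2\beta+1)}$. We determine the minimax excess quadratic risk with respect to the best linear predictor of that order, when the constants defining the class leave room around the Gaussian white noise. At a given date it is of order $T^{-2\beta/(4\beta+1)}$, whereas plugging in any estimator that has the minimax rate in $L^4$ gives exactly the slower order $T^{-\beta/(2\beta+1)}$. More generally, we find the minimax order of the risk averaged over $n$ consecutive dates, for every $n$ and every non-increasing bound $\varrho(h)\geq2^{-h}$ on the $\rho$-mixing coefficients. The rate $T^{-2\beta/(2\beta+1)}$ known for time varying autoregressions holds at a given date if and only if $\varrho(h)=O(h^{-1/2})$. The lower bounds come from first order autoregressions with Gaussian innovations, any three of which are independent.
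\end{abstract}

\maketitle

\section{Introduction}

A forecaster usually fits a model on the past of a series and applies it to the next values of the same series. If the model is an autoregression with independent innovations, the next innovation is independent of the fitted coefficients, and the cost of not knowing the coefficients is the square of the estimation error. Linear prediction, however, only needs a model for the covariances. The next innovation is then merely uncorrelated with the past, and it can interact with the fitted coefficients. We show that, for a series whose covariances evolve with time, this interaction can change both the optimal rate and the optimal amount of smoothing.

The usual framework for such series is the local stationarity of \citet{Dah96}, in which the parameters are functions of the rescaled time $t/T$. For time varying autoregressive (TVAR) processes with $\beta$-H\"older coefficients, \citet{MPR05} proved the lower bound $T^{-\beta/(2\beta+1)}$ for estimation and attained it for $\beta\leq2$. \citet{GRS15} proved the lower bound $T^{-2\beta/(2\beta+1)}$ for the prediction risk averaged over $T$ dates and built adaptive predictors by aggregation. \citet{RS18} introduced weakly locally stationary processes, for which only the covariances are locally approximated by stationary ones. Assuming that the empirical covariances concentrate, they estimated the linear prediction coefficients at the minimax rate for all $\beta>0$, and they bounded the prediction risk in terms of the estimation risk. This gives minimax predictors for TVAR processes. On the whole class, it only bounds the excess risk over the best linear predictor by $T^{-\beta/(2\beta+1)}$, the square root of the TVAR rate.

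To our knowledge, this gap has not been closed. Forecasts of locally stationary series are studied under short range dependence conditions by \citet{KPF19}, \citet{DW22} and \citet{DZ23}. \citet{BN26} obtain fast rates for non-stationary mixing data, with a risk that integrates the fitted function against the marginal law of the next observation, so that the above interaction does not enter. When the coefficients are constant, prediction on the same realization is analysed by \citet{IW03} and, for misspecified models, by \citet{HIT19}. Under their assumptions the excess risk has the order of the squared estimation error.

Our contribution has three parts. They concern a fixed prediction order, and the lower bounds assume that the class is not too small, see Assumption~\ref{hyp:L}. First, we determine the minimax excess risk, averaged over $n$ consecutive dates, under the assumptions of \citet{RS18}. Up to constants it equals
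\[
(nT)^{-2\beta/(4\beta+1)}+T^{-2\beta/(2\beta+1)}\;.
\]
For $\beta=1$ and a single date, the known upper bound $T^{-1/3}$ can thus be improved to $T^{-2/5}$ and no further, while the TVAR rate is $T^{-2/3}$. We also give the rate under an additional bound on the $\rho$-mixing coefficients. Second, we describe the trade-off between the risk on Gaussian TVAR processes and the risk on the whole class. It implies that, at a single date and without mixing, the order $T^{-\beta/(2\beta+1)}$ is exact for the plug-in of \emph{every} estimator having the minimax rate in $L^4$. Third, in the same situation, we attain the minimax rate without knowing $\beta$ in a given compact range. No logarithmic factor is lost, in contrast with pointwise estimation in Gaussian white noise \citep{Lep90}.

The slow rates are worst case rates. They come from processes whose fourth order moments single out the evaluation period, which weak local stationarity allows. Our proof of the lower bound rests on the integration by parts behind the van Trees inequality \citep{GL95}. It is related to the lower bounds on the bias-variance trade-off of \citet{Low95} and \citet{DSH23}, which show that an estimator with a small bias must fluctuate. The new step is to build a white noise that charges these fluctuations to the prediction risk at first order, and whose non-linear structure no predictor can exploit in return. Its law perturbs a product measure in the manner of \citet{Sar66}.

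Section~\ref{sec:setting} presents the class, the risk and our predictor. The minimax rates are stated in Section~\ref{sec:main}. Section~\ref{sec:tvar} contains the least favourable processes and the trade-off. The longer proofs are in the appendices.

\section{General setting}\label{sec:setting}

Vectors are written in boldface, $\mathbf{x}'$ is the transpose of $\mathbf{x}$ and $\|\mathbf{x}\|$ its Euclidean norm. For a random variable or vector $Z$, we put $\|Z\|_q=(\E\|Z\|^q)^{1/q}$. We write $u\asymp v$ when $u/v$ stays between two positive constants. For $\beta>0$ and $k=\lceil\beta\rceil-1$, the H\"older norm of a $k$ times differentiable function $g$ on $\R$ is
\[
|g|_\beta=\max_{0\leq j\leq k}\|g^{(j)}\|_\infty+\sup_{0<|u-v|<1}\frac{|g^{(k)}(u)-g^{(k)}(v)|}{|u-v|^{\beta-k}}\;.
\]

\subsection{Main definitions}

Let $T\geq2$ be an integer, which we omit from the notation of the processes. Let $(X_t)_{t\in\Z}$ be a centred real process with covariances $\gamma^*(t,\ell)=\E[X_tX_{t-\ell}]$. The first two assumptions depend on positive constants $\beta$, $R$, $f_-$ and $K=(K_{q,\ell})_{q\geq2,\ell\geq0}$.

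\begin{enumerate}[label={\textsf{(M)}}]
\item\label{hyp:M} There is a measurable function $f:\R\times[-\pi,\pi]\to[f_-,\infty)$, even in its second variable, such that $|f(\cdot,\lambda)|_\beta\leq R$ for all $\lambda$ and, with $\gamma(u,\ell)=\int_{-\pi}^{\pi}\rme^{\rmi\ell\lambda}f(u,\lambda)\,\rmd\lambda$,
\[
|\gamma^*(t,\ell)-\gamma(t/T,\ell)|\leq R\,T^{-\min(1,\beta)}\qquad\text{for all }t,\ell\in\Z\;.
\]
\end{enumerate}
\begin{enumerate}[label={\textsf{(C)}}]
\item\label{hyp:C} For all $q\geq2$ and all integers $s$, $\ell\geq0$ and $h\geq1$,
\[
\Big\|\sum_{t=s+1}^{s+h}\big(X_tX_{t-\ell}-\gamma^*(t,\ell)\big)\Big\|_q\leq K_{q,\ell}\,\sqrt h\;.
\]
\end{enumerate}
These are Assumptions (M-1) and (C) of \citet{RS18}, the latter being written for indicator tapers only. Our upper bounds need no other taper, and the processes in our lower bounds satisfy the analogous inequality for arbitrary weights, see~\eqref{eq:weights}. Our results therefore hold for both formulations.

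To see how much further assumptions would help, we add an optional one. Let $\varrho:\{1,2,\dots\}\to(0,1]$ be non-increasing.
\begin{enumerate}[label={\textsf{(D)}}]
\item\label{hyp:D} For all $s\in\Z$ and $h\geq1$, the correlation between a square integrable function of $(X_t)_{t\leq s}$ and a square integrable function of $(X_t)_{t\geq s+h}$ is at most $\varrho(h)$.
\end{enumerate}

\begin{definition}[The class $\cW$]
We denote by $\cW=\cW_T(\beta,R,f_-,K,\varrho)$ the set of laws of centred processes satisfying \ref{hyp:M}, \ref{hyp:C} and~\ref{hyp:D}.
\end{definition}

For $\varrho\equiv1$, Assumption~\ref{hyp:D} is void and we recover the setting of \citet{RS18}.

\begin{example}[TVAR(1) with uncorrelated innovations]\label{ex:tvar}
Let $\theta:\R\to\R$ satisfy $\|\theta\|_\infty<1$ and let the variables $(\xi_t)_{t\in\Z}$ be centred and uncorrelated, with unit variance. The equation
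\begin{equation}\label{eq:tvar}
X_t=\theta(t/T)\,X_{t-1}+\xi_t
\end{equation}
has a unique solution bounded in $L^2$, and $X_t$ is linear in $(\xi_s)_{s\leq t}$. Hence the best linear predictor of $X_t$, of any order, is $\theta(t/T)X_{t-1}$, and its quadratic risk is $1$. Stationary models with such innovations are called weak autoregressions, see \citet{FZ98}.
\end{example}

\subsection{Statement of the problem}

Fix an order $d\geq1$ and put $\bX_{t-1}=[X_{t-1}\,\dots\,X_{t-d}]'$. Let $\btheta_t^*$ minimize
\[
L_t(\btheta)=\E\big[(X_t-\btheta'\bX_{t-1})^2\big]
\]
over $\R^d$. A \emph{predictor} is a sequence $\widehat X=(\widehat X_t)$ in which $\widehat X_t$ is a measurable function of $(X_s)_{s<t}$. It need not be linear. Its excess risk over $n$ dates under the law $P$, and its maximal excess risk over a set of laws $\mathcal P$, are
\[
\cE_n(\widehat X,P)=\frac1n\sum_{t=1}^n\Big(\E\big[(X_t-\widehat X_t)^2\big]-L_t(\btheta_t^*)\Big)\;,
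\qquad
\cE_n(\widehat X,\mathcal P)=\sup_{P\in\mathcal P}\cE_n(\widehat X,P)\;.
\]
Our aim is to find the order of $\inf_{\widehat X}\cE_n(\widehat X,\cW)$. The class is invariant under time shifts, so the first date is immaterial. Our lower bounds allow the whole past to be observed, while our optimal predictors use the last $o(T)$ values only. In particular, the case $n=1$ covers the prediction of $X_{T+1}$ from $X_1,\dots,X_T$.

\subsection{From estimation to prediction}

In Example~\ref{ex:tvar}, if the innovations are independent, then
\begin{equation}\label{eq:iid-risk}
\cE_n(\widehat X,P)=\frac1n\sum_{t=1}^n\E\big[(\widehat X_t-\theta(t/T)X_{t-1})^2\big]\;.
\end{equation}
In general there is also a cross term. Let $\widehat X_t=\widehat\btheta{}'\bX_{t-1}$, where $\widehat\btheta$ is a function of the past. On $\cW$ the norms $\|X_t\|_4$ are bounded, by \ref{hyp:M} and~\ref{hyp:C}. The Cauchy--Schwarz inequality, used as in \citet[Section~2.3]{RS18}, gives
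\begin{equation}\label{eq:cs}
\E\big[(X_t-\widehat X_t)^2\big]-L_t(\btheta_t^*)\leq C\Big(\|\widehat\btheta-\btheta_t^*\|_4+\|\widehat\btheta-\btheta_t^*\|_4^2\Big)\;.
\end{equation}
An exact formula is more informative. Put $\Gamma_t^*=\E[\bX_{t-1}\bX_{t-1}']$, $[\widehat v_0\,\dots\,\widehat v_d]=[1\;\;{-\widehat\btheta{}'}]$ and
\[
N_t^{\ell\ell'}=X_{t-\ell}X_{t-\ell'}-\E[X_{t-\ell}X_{t-\ell'}]\;.
\]
Then $(X_t-\widehat X_t)^2=L_t(\widehat\btheta)+\sum_{\ell,\ell'}\widehat v_\ell\widehat v_{\ell'}N_t^{\ell\ell'}$. If $\widehat\btheta$ is bounded, the left-hand side of~\eqref{eq:cs} is therefore equal to
\begin{equation}\label{eq:exact}
\E\big[(\widehat\btheta-\btheta_t^*)'\,\Gamma_t^*\,(\widehat\btheta-\btheta_t^*)\big]+\sum_{\ell,\ell'=0}^d\cov\big(\widehat v_\ell\widehat v_{\ell'},N_t^{\ell\ell'}\big)\;.
\end{equation}
The last sum is controlled by the standard deviation of $\widehat\btheta$, whatever its bias. This suggests balancing the squared bias against the standard deviation, rather than against the variance.

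\subsection{Extrapolated Yule--Walker estimate}

For $\bg=[g_0\,\dots\,g_d]'\in\R^{d+1}$, let $\Gamma(\bg)=(g_{|i-j|})_{1\leq i,j\leq d}$. Under~\ref{hyp:M}, the vector $\bg(u)=[\gamma(u,0)\,\dots\,\gamma(u,d)]'$ belongs to the compact set
\[
\mathcal K=\big\{\bg:\ \max_\ell|g_\ell|\leq2\pi R\ \text{ and all eigenvalues of $\Gamma(\bg)$ are at least $2\pi f_-$}\big\}\;.
\]
Using a cut-off function, we fix a compactly supported $\mathcal C^\infty$ map $\Phi:\R^{d+1}\to\R^d$ that coincides on $\mathcal K$ with the Yule--Walker solution $\Gamma(\bg)^{-1}[g_1\,\dots\,g_d]'$.

\begin{definition}[Extrapolated covariances]\label{def:pred}
Let $M\geq1$ and $k\geq0$ be integers. For $j\in\Z$, put $I_j=\{jM+1,\dots,(j+1)M\}$ and
\[
\overline\bg_j=\frac1M\sum_{s\in I_j}[X_s^2\;\;X_sX_{s-1}\,\dots\,X_sX_{s-d}]'\;.
\]
Let $\mathbf Q_j$ be the $\R^{d+1}$-valued polynomial of degree at most $k$ whose average over $I_{j-i}$ is $\overline\bg_{j-i}$ for each $i\in\mathcal I=\{d+1,\dots,d+k+1\}$. For $t\in I_j$, set
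\[
\widehat\bg_t(M)=\mathbf Q_j(t)\qquad\text{and}\qquad\widehat X_t(M)=\Phi\big(\widehat\bg_t(M)\big)'\,\bX_{t-1}\;.
\]
\end{definition}

The polynomial exists and is unique by Lemma~\ref{lem:bias}. Unless otherwise stated, $k=\lceil\beta\rceil-1$. The extrapolation plays the role of the Romberg bias reduction in \citet{MPR05} and \citet{RS18}. The last $d$ blocks are skipped in order to benefit from~\ref{hyp:D}.

\section{Main results in the general framework}\label{sec:main}

\subsection{Additional notation and assumptions}

The letters $c$, $C$ and $T_0$ denote positive constants which may change from line to line. Unless otherwise stated, they depend only on $d,\beta,R,f_-$ and $K$, and not on $n$, $M$, $T$ or $\varrho$. We put $M_0=T^{2\beta/(2\beta+1)}$, so that $(M_0/T)^{2\beta}=1/M_0$, and
\begin{equation}\label{eq:rate}
r_{n,T}=\min_{M\in\{1,\dots,T\}}\left\{\Big(\frac MT\Big)^{2\beta}+\frac1M+\frac{\varrho(M)}{\sqrt{nM}}\right\}\;.
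\end{equation}
For the lower bounds, the class must leave some room around the standard Gaussian white noise.
\begin{enumerate}[label={\textsf{(L)}}]
\item\label{hyp:L} We have $f_-<1/(2\pi)<R$, $K_{q,\ell}\geq2q$ for all $q,\ell$, and $\varrho(h)\geq2^{-h}$ for all $h$.
\end{enumerate}

\subsection{Bounds of the prediction risk}

\begin{theorem}\label{thm:upper}
For all $T\geq T_0$, $n\geq1$ and $1\leq M\leq T$,
\[
\cE_n\big(\widehat X(M),\cW\big)\leq C\left\{\Big(\frac MT\Big)^{2\beta}+\frac1M+\frac{\varrho(M)}{\sqrt{nM}}\right\}\;.
\]
\end{theorem}

See Appendix~\ref{app:upper} for the proof. Our main result is that no predictor improves on the best choice of $M$.

\begin{theorem}\label{thm:minimax}
Under~\ref{hyp:L}, for all $T\geq T_0$ and $n\geq1$,
\[
c\,r_{n,T}\leq\inf_{\widehat X}\cE_n(\widehat X,\cW)\leq C\,r_{n,T}\;.
\]
The lower bound still holds if $\cW$ is restricted to the processes of Example~\ref{ex:tvar} whose innovations are standard Gaussian, any three of them being independent.
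\end{theorem}

The upper bound is Theorem~\ref{thm:upper}. The lower bound is proved in Appendix~\ref{app:minimax}, from the results of Section~\ref{sec:tvar}. The rate can be made explicit as follows.

\begin{corollary}\label{cor:rates}
Assume~\ref{hyp:L}.
\begin{enumerate}[label=(\roman*)]
\item If $\varrho(h)=h^{-\alpha}$ with $0\leq\alpha\leq1/2$, then, uniformly in $T\geq T_0$ and $n\geq1$,
\[
\inf_{\widehat X}\cE_n(\widehat X,\cW)\asymp\big(nT^{1+2\alpha}\big)^{-2\beta/(4\beta+1+2\alpha)}+T^{-2\beta/(2\beta+1)}\;.
\]
For $\varrho\equiv1$ and $n=1$, this is of order $T^{-2\beta/(4\beta+1)}$, and it is attained by $\widehat X(M)$ with $M=\lceil T^{4\beta/(4\beta+1)}\rceil$.
\item For a fixed $\varrho$, we have $\inf_{\widehat X}\cE_1(\widehat X,\cW)=O(T^{-2\beta/(2\beta+1)})$ as $T\to\infty$ if and only if $\varrho(h)=O(h^{-1/2})$ as $h\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
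(i) The first term in~\eqref{eq:rate} increases with $M$ and the other two decrease. The first meets the second at $M_0$ and the third at $(T^{4\beta}/n)^{1/(4\beta+1+2\alpha)}$. Its values at these points are the two terms displayed in~(i), so each of them is a lower bound for $r_{n,T}$. Rounding up the larger of the two points gives the matching upper bound.

(ii) For sufficiency, take $M=\lceil M_0\rceil$. Conversely, let $r_{1,T}\leq A/M_0$ for all large $T$, and put $A'=A^{1/(2\beta)}$. A minimizer $M$ in~\eqref{eq:rate} satisfies $M\leq A'M_0$ and $\varrho(M)\leq A\sqrt M/M_0\leq A(A'/M_0)^{1/2}$. For every large $h$ we can choose $T$ such that $A'M_0\leq h\leq2A'M_0$, and then $\varrho(h)\leq\varrho(M)\leq AA'(2/h)^{1/2}$.
\end{proof}

Take now $n=1$ and $\alpha<1/2$. At the optimal bandwidth, the worst case bias is polynomially larger than the standard deviation. It can thus be detected from the data, and this makes adaptation free. We threshold the differences between successive bandwidths, following ideas of \citet{Lep90} and \citet{DJ94}, but at a level far above that of the noise.

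Fix $0<\beta_-<\beta_+$, take $k=\lceil\beta_+\rceil-1$ in Definition~\ref{def:pred}, and put $\nu=\alpha+1/2$, $\tau_j=2^{-j\nu/2}$ and
\[
j_-=\Big\lfloor\frac{2\beta_-}{2\beta_-+1}\log_2T\Big\rfloor\;,\qquad j_+=\Big\lfloor\frac{2\beta_+}{2\beta_++\nu}\log_2T\Big\rfloor\;.
\]
With $\soft_\tau(\mathbf x)=(1-\tau/\|\mathbf x\|)_+\,\mathbf x$, define $\check X_1=\Phi(\check\bg)'\bX_0$, where
\begin{equation}\label{eq:adaptive}
\check\bg=\widehat\bg_1(2^{j_+})+\sum_{j=j_-}^{j_+-1}\soft_{\tau_j}(\bm\delta_j)\;,\qquad\bm\delta_j=\widehat\bg_1(2^j)-\widehat\bg_1(2^{j+1})\;.
\end{equation}
This predictor uses $T,d,R,f_-,\alpha$ and $\beta_\pm$, but neither $\beta$ nor $K$.

\begin{theorem}\label{thm:adaptive}
Let $\varrho(h)=h^{-\alpha}$ with $0\leq\alpha<1/2$. For every $\beta\in[\beta_-,\beta_+]$ and all $T\geq T_0$,
\[
\cE_1(\check X,\cW)\leq C\,T^{-2\beta(1+2\alpha)/(4\beta+1+2\alpha)}\;,
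\]
where $C$ and $T_0$ may also depend on $\alpha$, $\beta_-$ and $\beta_+$.
\end{theorem}

The proof is given in Appendix~\ref{app:adaptive}.

\section{Application to TVAR processes}\label{sec:tvar}

Let $\cG=\cG_T(\beta,\kappa)$ be the set of laws of the solutions of~\eqref{eq:tvar} with $|\theta|_\beta\leq\kappa$ and i.i.d.\ standard Gaussian innovations. We denote the law of these innovations by $\mu_0$. We are going to modify $\mu_0$ without changing any covariance.

Fix a $\mathcal C^\infty$ function $\phi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Given integers $1\leq n\leq M\leq T$, put $\phi_t=\phi(t/M)$, $m=\sum_{t\leq-1}\phi_t^2\in[M,2M]$ and
\[
Z=\frac1{\sqrt m}\sum_{t\leq-1}\phi_t\,\xi_t\xi_{t-1}\;,\qquad Y=\frac1{\sqrt n}\sum_{t=1}^n\xi_t\xi_{t-1}\;.
\]
Let $\psi(z)=z\,\rme^{-z^2/2}$, an odd function bounded by $1$. For $0\leq\eta\leq1/2$, define
\begin{equation}\label{eq:tilt}
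\rmd\mu_\eta=\big(1-\eta\,\psi(Z)\,\psi(Y)\big)\,\rmd\mu_0\;.
\end{equation}
This is a probability measure, since $Z$ and $Y$ are independent and symmetric under $\mu_0$. Let $P_{a,\eta}$ be the law of the process
\[
X_t=a\,\phi_t\,X_{t-1}+\xi_t\;,\qquad(\xi_t)_{t\in\Z}\sim\mu_\eta\;,\qquad|a|\leq b:=c_0\,(M/T)^\beta\;,
\]
where $c_0$ is a small constant. Informally, $Z/\sqrt m$ is the error of an efficient estimator of $a$ based on the past, and $Y/\sqrt n$ is the corresponding error on the evaluation period. Under $\mu_\eta$ these two errors tend to have opposite signs.

We average the excess risk of a predictor against the density $p(a)=b^{-1}\cos^2(\pi a/(2b))$ on $[-b,b]$, and write
\[
\cB_\eta=\int_{-b}^b\cE_n(\widehat X,P_{a,\eta})\,p(a)\,\rmd a\;.
\]

\begin{theorem}\label{thm:example}
Assume~\ref{hyp:L}. There are constants $\kappa\in(0,1/16]$, $c_0\in(0,1]$ and $c_1,C_1>0$, depending only on $\beta$, $R$ and $f_-$, such that the following holds for all $1\leq n\leq M\leq T$ and $0\leq\eta\leq1/2$.
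\begin{enumerate}[label=(\roman*)]
\item\label{it:three} Under $\mu_\eta$, any three of the $\xi_t$ are independent standard Gaussian variables.
\item\label{it:member} We have $\cG\subset\cW$. For $|a|\leq b$, we have $P_{a,0}\in\cG$, and $P_{a,\eta}\in\cW$ if $\eta\leq\varrho(4M)/6$.
\item\label{it:key} If $b^2\sqrt{nM}\leq1$, every predictor with $\cB_0<\infty$ satisfies
\begin{equation}\label{eq:key}
\cB_\eta\geq\frac{\cB_0}2+\frac{\eta}{\sqrt{nM}}\left(c_1-C_1\frac{\sqrt{\cB_0}}b\right)\;.
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:example} contains the proof. From now on, $\cG$ is defined with this value of $\kappa$.

\begin{remark}
Knowing the law of the innovations does not help. Minimizing the right-hand side of~\eqref{eq:key} over $\cB_0$ shows that every predictor has $\cB_\eta\geq c_1\eta/(2\sqrt{nM})$ as soon as $\eta\leq c_1b^2\sqrt{nM}/C_1^2$. (If $\cB_0=\infty$ then $\cB_\eta=\infty$, because the density in~\eqref{eq:tilt} is at least $1/2$.) For $n=1$ and $M=\lfloor T^{4\beta/(4\beta+1)}\rfloor$, we can take $\eta$ constant. The lower bound $cT^{-2\beta/(4\beta+1)}$ then holds in a model with a single unknown real parameter.
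\end{remark}

Inequality~\eqref{eq:key} says that accuracy on $\cG$ has a price on $\cW$. The next result gives the order of this price.

\begin{theorem}\label{thm:tradeoff}
Assume~\ref{hyp:L}. Let $T\geq T_0$, and let the integers $n,M\geq1$ satisfy
\begin{equation}\label{eq:range}
M^{-1}\leq(M/T)^{2\beta}\leq(nM)^{-1/2}\;.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item\label{it:price} Every predictor such that $\cE_n(\widehat X,\cG)\leq c\,(M/T)^{2\beta}$ satisfies
\[
\cE_n(\widehat X,\cW)\geq c\,\frac{\varrho(4M)}{\sqrt{nM}}\;.
\]
\item The predictor $\widehat X=\widehat X(4M)$ satisfies
\[
\cE_n(\widehat X,\cG)\leq C\Big(\frac MT\Big)^{2\beta}\qquad\text{and}\qquad
\cE_n(\widehat X,\cW)\leq C\left\{\Big(\frac MT\Big)^{2\beta}+\frac{\varrho(4M)}{\sqrt{nM}}\right\}\;.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Condition~\eqref{eq:range} implies $n\leq M\leq T^{4\beta/(4\beta+1)}$ and $b^2\sqrt{nM}\leq1$. In particular, $4M\leq T$ for $T\geq T_0$.

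(i) If $c$ is small enough, the assumption gives $\sqrt{\cB_0}\leq c_1b/(2C_1)$. Take $\eta=\varrho(4M)/6$. By Theorem~\ref{thm:example}, $\cE_n(\widehat X,\cW)\geq\cB_\eta\geq c_1\eta/(2\sqrt{nM})$.

(ii) The second bound follows from Theorem~\ref{thm:upper}. On $\cG$, by~\eqref{eq:iid-risk}, the excess risk is at most $C\max_t\|\Phi(\widehat\bg_t(4M))-\btheta_t^*\|_4^2$. Lemma~\ref{lem:bias} and~\eqref{eq:lip} bound this by $C\{(M/T)^{2\beta}+1/M\}$, and~\eqref{eq:range} concludes.
\end{proof}

We now return to the setting of \citet{RS18} and to a single date.

\begin{corollary}\label{cor:plugin}
Assume~\ref{hyp:L} and $\varrho\equiv1$. For a sequence of predictors indexed by $T\to\infty$, the following assertions hold.
\begin{enumerate}[label=(\roman*)]
\item If $\cE_1(\widehat X,\cG)=O(T^{-2\beta/(2\beta+1)})$, then $\liminf T^{\beta/(2\beta+1)}\cE_1(\widehat X,\cW)>0$.
\item Let $\widehat X_1=\widehat\btheta{}'\bX_0$, where $\widehat\btheta$ is a function of the past such that $\|\widehat\btheta-\btheta_1^*\|_4=O(T^{-\beta/(2\beta+1)})$ uniformly on $\cW$. Then $\cE_1(\widehat X,\cW)\asymp T^{-\beta/(2\beta+1)}$.
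\item If $\cE_1(\widehat X,\cW)=O(T^{-2\beta/(4\beta+1)})$, then $\cE_1(\widehat X,\cG)\asymp T^{-2\beta/(4\beta+1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{thm:tradeoff}\ref{it:price} with $M=\lceil AM_0\rceil$, where $A$ is a large constant. In (ii), the upper bound is~\eqref{eq:cs}, and the lower bound follows from~\eqref{eq:iid-risk} and~(i). For (iii), take $M=\lfloor\epsilon T^{4\beta/(4\beta+1)}\rfloor$. If $\epsilon$ is a small enough constant, the conclusion of Theorem~\ref{thm:tradeoff}\ref{it:price} fails for all large $T$. Hence $\cE_1(\widehat X,\cG)>c(M/T)^{2\beta}$. The reverse bound holds because $\cG\subset\cW$.
\end{proof}

Assertion (ii) applies to the estimator of \citet[Corollary~3.6]{RS18}, which is a function of the past when its taper vanishes on $[1/2,1]$. The bound~\eqref{eq:cs} is thus sharp for the resulting predictor. By~(iii), every predictor with the minimax rate on $\cW$ has this same slow rate on the Gaussian TVAR class.

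\appendix

\section{Useful lemmas}

\begin{lemma}\label{lem:bias}
The polynomials $\mathbf Q_j$ are well defined, and
\begin{equation}\label{eq:omega}
\widehat\bg_t(M)=\sum_{i\in\mathcal I}\omega_i(t/M-j)\,\overline\bg_{j-i}\qquad\text{for }t\in I_j\;,
\end{equation}
where the $\omega_i$ are polynomials of degree at most $k$ whose coefficients are bounded in terms of $d$ and $k$ only. Under \ref{hyp:M} and~\ref{hyp:C}, if $k\geq\lceil\beta\rceil-1$, $1\leq M\leq T$ and $q\geq2$, then
\[
\big\|\E[\widehat\bg_t(M)]-\bg(t/T)\big\|\leq C\left\{\Big(\frac MT\Big)^\beta+\frac1T\right\}\;,\qquad
\big\|\widehat\bg_t(M)-\E[\widehat\bg_t(M)]\big\|_q\leq\frac{C}{\sqrt M}\;,
\]
where the constants may also depend on $k$ and $q$.
\end{lemma}

\begin{proof}
On polynomials of degree at most $k$, consider the map $(A_MP)(x)=M^{-1}\sum_{h=1}^MP(x+h/M)$. In the monomial basis it is triangular, with unit diagonal and entries bounded by $2^k$. Its inverse is therefore bounded uniformly in $M$. For $\mathbf P(x)=\mathbf Q_j(M(x+j))$, the conditions in Definition~\ref{def:pred} read $(A_M\mathbf P)(-i)=\overline\bg_{j-i}$, $i\in\mathcal I$. They have a unique solution, and~\eqref{eq:omega} holds with $\omega_i$ the image under $A_M^{-1}$ of the Lagrange polynomial attached to the node $-i$.

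The bound on the fluctuations follows from~\eqref{eq:omega} and~\ref{hyp:C}. For the bias, let $\mathbf Q(s)$ be the Taylor polynomial of degree $\lceil\beta\rceil-1$ of $s\mapsto\bg(s/T)$ at $s=t$. By~\ref{hyp:M}, $\|\bg(s/T)-\mathbf Q(s)\|\leq C(|s-t|/T)^\beta$ for all $s$. Hence $\E[\overline\bg_{j-i}]$ differs from the average of $\mathbf Q$ over $I_{j-i}$ by at most $C\{(M/T)^\beta+T^{-\min(1,\beta)}\}$. When applied to these averages, formula~\eqref{eq:omega} returns $\mathbf Q(t)=\bg(t/T)$. It remains to note that $T^{-\min(1,\beta)}\leq(M/T)^\beta+1/T$.
\end{proof}

Write $[v_0\,\dots\,v_d]=[1\;\;{-\Phi'}]$, where the prime is the transpose, and $F_{\ell\ell'}=v_\ell v_{\ell'}$. These functions on $\R^{d+1}$ and their derivatives are bounded.

\begin{lemma}\label{lem:basic}
Assume \ref{hyp:M}, \ref{hyp:C} and $T\geq T_0$. For all $\bg\in\R^{d+1}$,
\begin{equation}\label{eq:lip}
\|\Phi(\bg)-\btheta_t^*\|\leq C\big\{\|\bg-\bg(t/T)\|+T^{-\min(1,\beta)}\big\}\;.
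\end{equation}
If $\widehat\bg$ is a function of $(X_s)_{s<t}$, the excess risk of $\Phi(\widehat\bg)'\bX_{t-1}$ at date $t$ is at most
\begin{equation}\label{eq:basic}
C\big\{\|\widehat\bg-\bg(t/T)\|_2^2+T^{-2\min(1,\beta)}\big\}+\sum_{\ell,\ell'=0}^d\E\big[F_{\ell\ell'}(\widehat\bg)\,N_t^{\ell\ell'}\big]\;.
\end{equation}
\end{lemma}

\begin{proof}
By \citet[Lemma~2.4]{RS18}, $\|\Phi(\bg(t/T))-\btheta_t^*\|\leq CT^{-\min(1,\beta)}$ for $T\geq T_0$. Indeed, by~\ref{hyp:M}, the linear systems defining these two vectors differ by $O(T^{-\min(1,\beta)})$, and the eigenvalues of $\Gamma(\bg(t/T))$ are at least $2\pi f_-$. Since $\Phi$ is Lipschitz, \eqref{eq:lip} follows. As $\Gamma_t^*$ is bounded, \eqref{eq:exact} then gives~\eqref{eq:basic}.
\end{proof}

We shall also use three classical inequalities. For the first see \citet[Chapter~2]{HH80}, and for the other two \citet[Chapters~5 and~10]{Jan97}.
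\begin{itemize}
\item \emph{Burkholder's inequality.} Martingale differences $d_s$ satisfy $\|\sum_sd_s\|_4\leq C(\sum_s\|d_s\|_4^2)^{1/2}$.
\item \emph{Hypercontractivity.} A centred quadratic form $Q$ in centred jointly Gaussian variables satisfies $\|Q\|_q\leq(q-1)\|Q\|_2$ for $q\geq2$.
\item \emph{Gebelein's inequality.} If $(G_1,G_2)$ is Gaussian, the correlation between a function of $G_1$ and a function of $G_2$ is at most $|\mathrm{corr}(G_1,G_2)|$.
\end{itemize}

\section{Bounds of the prediction risk in the general setting}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We apply~\eqref{eq:basic} with $\widehat\bg_t=\widehat\bg_t(M)$. By Lemma~\ref{lem:bias}, the term in braces is at most $C\{(M/T)^{2\beta}+1/M\}$. Fix $\ell,\ell'$ and write $F=F_{\ell\ell'}$ and $N_t=N_t^{\ell\ell'}$. It remains to prove that
\begin{equation}\label{eq:cross}
\Big|\sum_{t=1}^n\E[F(\widehat\bg_t)N_t]\Big|\leq C\Big\{\frac nM+\varrho(M)\sqrt{\frac nM}\Big\}\;.
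\end{equation}
Let $\mathbf m_t=\E[\widehat\bg_t]$. We expand $F$ to first order at $\mathbf m_t$. Since $N_t$ is centred,
\[
\big|\E[F(\widehat\bg_t)N_t]-\E[(\widehat\bg_t-\mathbf m_t)'\,\nabla F(\mathbf m_t)\,N_t]\big|\leq C\|\widehat\bg_t-\mathbf m_t\|_4^2\,\|N_t\|_2\leq C/M\;.
\]
We sum the linear terms over a non-empty set $J_j=I_j\cap\{1,\dots,n\}$. By~\eqref{eq:omega}, the sum is
\begin{equation}\label{eq:block}
\sum_{i\in\mathcal I}\E\Big[\big(\overline\bg_{j-i}-\E[\overline\bg_{j-i}]\big)'\sum_{t\in J_j}\mathbf c_{i,t}N_t\Big]\;,\qquad\mathbf c_{i,t}=\omega_i(t/M-j)\,\nabla F(\mathbf m_t)\;.
\end{equation}
On $I_j$, the vector $\mathbf m_t$ is a polynomial in $t/M-j$ with bounded coefficients. Thus $\|\mathbf c_{i,t}\|\leq C$ and $\|\mathbf c_{i,t+1}-\mathbf c_{i,t}\|\leq C/M$ within $I_j$. Summation by parts and~\ref{hyp:C} give
\[
\Big\|\sum_{t\in J_j}\mathbf c_{i,t}N_t\Big\|_2\leq C\,|J_j|^{1/2}\;.
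\]
This sum is a function of the $X_s$ with $s\geq jM+1-d$, while $\overline\bg_{j-i}$ is a function of the $X_s$ with $s\leq(j-d)M$. These two bounds on $s$ differ by $d(M-1)+1\geq M$. By \ref{hyp:D}, applied to each coordinate, and~\ref{hyp:C}, the absolute value of~\eqref{eq:block} is at most $C\varrho(M)(|J_j|/M)^{1/2}$. At most one of the non-empty sets $J_j$ has fewer than $M$ elements, so $\sum_j|J_j|^{1/2}\leq\sqrt n+n/\sqrt M$. Since $\varrho\leq1$, we obtain~\eqref{eq:cross}. \qed

\subsection{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

Let $M_*=T^{2\beta/(2\beta+\nu)}$. Then $(M_*/T)^\beta=M_*^{-\nu/2}$, and the bound to be proved is $CM_*^{-\nu}$. The map $\soft_\tau$ is $1$-Lipschitz and satisfies $\|\soft_\tau(\mathbf x)-\mathbf x\|\leq\tau$. Put $\bm\delta_j^\circ=\bm\delta_j-\E[\bm\delta_j]$. For $j<j_+$, Lemma~\ref{lem:bias} gives
\[
\|\E[\bm\delta_j]\|\leq C\tau_j\big\{(2^j/M_*)^{\beta+\nu/2}+T^{-1/2}\big\}\;,\qquad\|\bm\delta_j^\circ\|_q\leq C_q\,2^{-j/2}\;.
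\]
Hence there is a constant $\epsilon\in(0,1]$ such that $\|\E[\bm\delta_j]\|\leq\tau_j/2$ whenever $2^j\leq\epsilon M_*$ and $T\geq T_0$. Let $j_0=\lfloor\log_2(\epsilon M_*)\rfloor$. As $\nu<1$, we have $j_-\leq j_0\leq j_+$ for $T\geq T_0$. Define $\widetilde\bg$ as in~\eqref{eq:adaptive}, with the sum restricted to $j\geq j_0$.

For $j<j_0$ and any $q\geq1$,
\[
\|\soft_{\tau_j}(\bm\delta_j)\|\leq(\|\bm\delta_j^\circ\|-\tau_j/2)_+\leq\|\bm\delta_j^\circ\|^{q+1}(2/\tau_j)^q\;.
\]
The $L^2$ norm of the right-hand side is at most $C_q2^{-jq(1-\nu)/2}$. Since $2^{j_-}$ grows as a positive power of $T$, a large enough fixed $q$ gives
\begin{equation}\label{eq:ad1}
\|\check\bg-\widetilde\bg\|_2\leq C/T\;.
\end{equation}
Next, $\widetilde\bg=\widehat\bg_1(2^{j_0})+\sum_{j=j_0}^{j_+-1}(\soft_{\tau_j}(\bm\delta_j)-\bm\delta_j)$. By Lemma~\ref{lem:bias},
\begin{equation}\label{eq:ad2}
\|\widetilde\bg-\bg(1/T)\|_2\leq\|\widehat\bg_1(2^{j_0})-\bg(1/T)\|_2+\sum_{j\geq j_0}\tau_j\leq CM_*^{-\nu/2}\;.
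\end{equation}
Finally, let $\mathbf m=\E[\widehat\bg_1(2^{j_+})]+\sum_{j=j_0}^{j_+-1}\soft_{\tau_j}(\E[\bm\delta_j])$. By the Lipschitz property,
\[
\|\widetilde\bg-\mathbf m\|_2\leq C\sum_{j\geq j_0}2^{-j/2}\leq CM_*^{-1/2}\;.
\]
The standard deviation of $F_{\ell\ell'}(\widetilde\bg)$ is thus at most $CM_*^{-1/2}$. The vector $\widetilde\bg$ is a function of the $X_s$ with $s\leq-d2^{j_0}$, and $N_1^{\ell\ell'}$ is a function of the $X_s$ with $s\geq1-d$. By \ref{hyp:D} and~\eqref{eq:ad1},
\begin{equation}\label{eq:ad3}
\big|\E[F_{\ell\ell'}(\check\bg)N_1^{\ell\ell'}]\big|\leq C\varrho(2^{j_0})M_*^{-1/2}+C/T\leq CM_*^{-\nu}\;.
\end{equation}
Insert \eqref{eq:ad1}, \eqref{eq:ad2} and~\eqref{eq:ad3} in~\eqref{eq:basic}, and note that $T^{-2\min(1,\beta)}\leq M_*^{-\nu}$. \qed

\section{Postponed proofs for TVAR processes}

\subsection{Proof of Theorem~\ref{thm:example}}\label{app:example}

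Write $U=\psi(Z)$ and $V=\psi(Y)$. The first is a function of $\xi_{-2M},\dots,\xi_{-1}$ and the second of $\xi_0,\dots,\xi_n$.

\subsubsection*{Proof of~\ref{it:three}}
Given three indices, one of the half-lines $\{t\leq-1\}$ and $\{t\geq0\}$ contains at most one of them. In this half-line, choose a parity class that contains none of them, and change the signs of the corresponding $\xi_t$. This map preserves $\mu_0$ and the three variables, and it turns $UV$ into $-UV$. Hence $UV$ is $\mu_0$-orthogonal to all bounded functions of the three variables, whose law is therefore the same under $\mu_\eta$ and $\mu_0$.

\subsubsection*{Proof of~\ref{it:member}}
Let $|\theta|_\beta\leq\kappa\leq1/16$ and $\theta_t=\theta(t/T)$. We first take innovations with law $\mu_0$, and put
\[
f(u,\lambda)=(2\pi)^{-1}|1-\theta(u)\rme^{-\rmi\lambda}|^{-2}\;.
\]
The function $x\mapsto|1-x\rme^{-\rmi\lambda}|^{-2}-1$ vanishes at $0$, and each of its derivatives is bounded on $[-1/16,1/16]$ uniformly in $\lambda$. By the chain rule, $|f(\cdot,\lambda)-1/(2\pi)|_\beta\leq C\kappa$, with $C$ depending only on $\beta$. Moreover $\gamma(t/T,\ell)=\sum_{j\geq0}\theta_t^{|\ell|+2j}$. Since $X_t=\sum_{j\geq0}\theta_t\cdots\theta_{t-j+1}\xi_{t-j}$, the covariance $\gamma^*(t,\ell)$ is given by the same series, with each power $\theta_t^h$ replaced by a product of $h$ factors $\theta_s$ such that $|s-t|\leq h$. As $|\theta_s-\theta_t|\leq\kappa|s-t|T^{-\min(1,\beta)}$, we get
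\[
|\gamma^*(t,\ell)-\gamma(t/T,\ell)|\leq\kappa\,T^{-\min(1,\beta)}\sum_{h\geq1}h^2\,16^{1-h}\;.
\]
By~\ref{hyp:L}, we can fix $\kappa$ so small that~\ref{hyp:M} holds.

The linear map $\xi\mapsto X$ has norm at most $16/15$ on $\ell^2(\Z)$. For finitely supported weights $\mathbf w=(w_t)$, the variable
\[
Q=\sum_tw_t\big(X_tX_{t-\ell}-\gamma^*(t,\ell)\big)
\]
is thus a centred quadratic form in $\xi$, whose matrix has Hilbert--Schmidt norm at most $(16/15)^2\|\mathbf w\|$. Hypercontractivity gives $\|Q\|_q\leq\sqrt2\,(16/15)^2(q-1)\|\mathbf w\|$. Replacing $\mu_0$ by $\mu_\eta$ leaves the means and covariances unchanged, by~\ref{it:three}, and multiplies $\|Q\|_q$ by at most $(3/2)^{1/2}$. Under both laws, \ref{hyp:M} holds and
\begin{equation}\label{eq:weights}
\|Q\|_q\leq2q\,\|\mathbf w\|\qquad\text{for all }q\geq2\;,
\end{equation}
which implies~\ref{hyp:C}.

Under $\mu_0$, the process $X$ is a Gaussian Markov chain with variances in $[1,2]$. If $F$ is a function of $(X_t)_{t\leq s}$ and $H$ a function of $(X_t)_{t\geq s+h}$, then $\cov(F,H)=\cov(\E[F|X_s],\E[H|X_{s+h}])$. By Gebelein's inequality, their correlation is at most
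\[
|\mathrm{corr}(X_s,X_{s+h})|\leq2\cdot16^{-h}\leq\varrho(h)/4\;.
\]
This proves $\cG\subset\cW$.

Consider now a finite sum of bumps
\begin{equation}\label{eq:bumps}
\theta(u)=\sum_ja_j\,\phi(uT/M-4j)\;,\qquad|a_j|\leq b\;.
\end{equation}
The bumps do not overlap, so $\|\theta^{(i)}\|_\infty\leq Cc_0(M/T)^{\beta-i}$ for $0\leq i\leq\lceil\beta\rceil$. Treating separately the increments smaller and larger than $M/T$, we obtain $|\theta|_\beta\leq Cc_0$. We take $c_0$ so small that $|\theta|_\beta\leq\kappa$. Then $P_{a,0}\in\cG$, and $P_{a,\eta}$ satisfies \ref{hyp:M} and~\ref{hyp:C}.

It remains to check~\ref{hyp:D} for $P_{a,\eta}$. The variables $X_t=\xi_t$, $|t|>2M$, are mutually independent and independent of $(X_t)_{|t|\leq2M}$. So all the correlations in~\ref{hyp:D} vanish for $h>4M$. Let $h\leq4M$, and normalize $F$ and $H$ to have mean $0$ and variance $1$ under $\mu_0$. The density in~\eqref{eq:tilt} is within $\eta$ of $1$. Under $\mu_\eta$, the variances of $F$ and $H$ are thus at least $1/2$, their means are at most $\eta$ in absolute value, and $|\E[FH]|\leq\varrho(h)/4+\eta$. If $\eta\leq\varrho(4M)/6$, their correlation is at most
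\[
2\big(\varrho(h)/4+\eta+\eta^2\big)\leq\varrho(h)/2+3\eta\leq\varrho(h)\;.
\]

\subsubsection*{Proof of~\ref{it:key}}
In this part, expectations and norms refer to the law under which $a$ has density $p$ and $\xi\sim\mu_0$ is independent of $a$. The constants $C$ are numerical. Let $\cF_t=\sigma(a,\ \xi_s,\,s\leq t)$. Given $a$, each $X_s$ is Gaussian with variance at most $2$. For $1\leq t\leq n$, put
\[
D_t=\widehat X_t-aX_{t-1}\;,\qquad W_t=\E[\xi_tV\,|\,\cF_{t-1}]\;.
\]
As $\phi_t=1$, we have $X_t-\widehat X_t=\xi_t-D_t$ and $\cB_0=n^{-1}\sum_t\E[D_t^2]$. Both $D_t$ and $U$ are $\cF_{t-1}$-measurable, and $\xi_t$ has variance $1$ under $\mu_\eta$. Therefore
\begin{equation}\label{eq:Beta}
\cB_\eta=\frac1n\sum_{t=1}^n\E\big[(D_t^2-2\xi_tD_t)(1-\eta UV)\big]\geq\frac{\cB_0}2+\frac{2\eta}n\sum_{t=1}^n\E[D_tUW_t]\;.
\end{equation}
We bound the last sum from below in three steps.

\smallskip
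\emph{Step 1: integration by parts.} Fix $t$ and use $a$ and $(X_s)_{s<t}$ as coordinates. For $s<t$ we have $\xi_s=X_s-a\phi_sX_{s-1}$. We denote by $\partial_a$ the derivative in $a$ at fixed $(X_s)_{s<t}$, so that
\[
\partial_a\xi_s=-\phi_sX_{s-1}\;,\qquad\partial_aD_t=-X_{t-1}\;.
\]
The variables $(X_s)_{s\leq-2M}$ are independent of $a$. Given them, the remaining coordinates have a Lebesgue density $\Lambda$ proportional to $p(a)\exp(-\frac12\sum_{-2M<s<t}\xi_s^2)$, and
\[
S_t:=\frac{\partial_a\Lambda}\Lambda=\frac{p'(a)}{p(a)}+\sum_{s<t}\phi_s\xi_sX_{s-1}\;.
\]
Let $\chi(z)=\rme^{-z^2/2}$ and $H_t=\chi(Z)W_t$. This is a smooth function of $\xi_{-2M},\dots,\xi_{t-1}$. For fixed $(X_s)_{s<t}$, the function $a\mapsto D_tH_t\Lambda$ is $\mathcal C^1$ and vanishes at $\pm b$, so its derivative integrates to zero. Integrating over the other coordinates, we get
\begin{equation}\label{eq:ibp}
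\E\big[D_t\,(\partial_aH_t+H_tS_t)\big]=\E[X_{t-1}H_t]\;.
\end{equation}
Fubini's theorem applies because $D_t\in L^2$ and, by Step~2, $H_t$ and $\partial_aH_t+H_tS_t$ are in $L^2$.

\smallskip
\emph{Step 2: the left-hand side of~\eqref{eq:ibp}.} We claim that
\begin{equation}\label{eq:claim}
\partial_aH_t+H_tS_t=2\sqrt m\,UW_t+\Delta_t\qquad\text{with}\qquad\|\Delta_t\|_2\leq\frac C{b\sqrt n}\;.
\end{equation}
We start with $W_t$. For $0\leq s\leq n$, let $\zeta_s=\sqrt n\,\partial Y/\partial\xi_s=\xi_{s-1}\mathbf 1_{s\geq1}+\xi_{s+1}\mathbf 1_{s<n}$. Gaussian integration by parts in $\xi_t$, followed by differentiation in $\xi_s$ for $0\leq s<t$, gives
\[
W_t=\frac1{\sqrt n}\E[\psi'(Y)\zeta_t\,|\,\cF_{t-1}]\;,\qquad
\frac{\partial W_t}{\partial\xi_s}=\E\Big[\frac{\psi''(Y)\zeta_s\zeta_t}n+\frac{\psi'(Y)}{\sqrt n}\mathbf 1_{s=t-1}\,\Big|\,\cF_{t-1}\Big]\;.
\]
The derivatives of $\psi$ are bounded and $\partial_aW_t=-\sum_{s=0}^{t-1}X_{s-1}\,\partial W_t/\partial\xi_s$. Hence
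\begin{equation}\label{eq:W}
\|W_t\|_4\leq Cn^{-1/2}\;,\qquad\|\partial_aW_t\|_2\leq C\;.
\end{equation}
Next, $\partial_aZ=-\sqrt m-A$, where
\[
A=\frac1{\sqrt m}\sum_{s\leq-1}\phi_s^2\,(X_{s-1}\xi_{s-1}-1)+\frac1{\sqrt m}\sum_{s\leq-1}\phi_s\phi_{s-1}\,\xi_sX_{s-2}\;.
\]
Similarly, $S_t=p'(a)/p(a)+\sqrt m\,Z+B_t$, where
\[
B_t=a\sum_{s\leq-1}\phi_s\phi_{s-1}\,\xi_sX_{s-2}+\sum_{s=0}^{t-1}\xi_sX_{s-1}\;.
\]
Each of these four sums is a sum of martingale differences bounded in $L^4$. The first three have at most $2M$ non-zero terms and the last has at most $n$. By Burkholder's inequality,
\begin{equation}\label{eq:AB}
\|A\|_4\leq C\;,\qquad\|B_t\|_4\leq C\big(b\sqrt M+\sqrt n\big)\;.
\end{equation}
Since $-\chi'(z)=z\chi(z)=\psi(z)$, the equality in~\eqref{eq:claim} holds with
\[
\Delta_t=W_t\Big(UA+\chi(Z)B_t+\chi(Z)\frac{p'(a)}{p(a)}\Big)+\chi(Z)\,\partial_aW_t\;.
\]
The random variable $W_t$ is a function of $\xi$ alone. It is thus independent of $p'(a)/p(a)$, whose $L^2$ norm is $\pi/b$. With \eqref{eq:W} and~\eqref{eq:AB}, this gives
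\[
\|\Delta_t\|_2\leq Cn^{-1/2}\big(\sqrt n+b\sqrt M+1/b\big)\;.
\]
The assumptions $n\leq M$ and $b^2\sqrt{nM}\leq1$ imply $\sqrt n\leq1/b$ and $b\sqrt M\leq1/b$. This proves~\eqref{eq:claim}.

\smallskip
\emph{Step 3: the right-hand side of~\eqref{eq:ibp}.} By the definition of $W_t$ and the independence of $Z$ and $Y$,
\begin{align*}
\sum_{t=1}^n\E[X_{t-1}H_t]&=\E\Big[\chi(Z)V\sum_{t=1}^n\xi_tX_{t-1}\Big]\\
&=\sqrt n\;\E[\chi(Z)]\;\E[Y\psi(Y)]+\E\Big[\chi(Z)V\,a\sum_{t=1}^n\xi_tX_{t-2}\Big]\;.
\end{align*}
The last term is at most $b\sqrt{2n}$ in absolute value. We have $\E[Z^2]=\E[Y^2]=1$, and $\E[Y^4]\leq81$ by hypercontractivity. Jensen's inequality gives $\E[\chi(Z)]\geq\rme^{-1/2}$. Applied under the probability with density $Y^2$, it gives $\E[Y\psi(Y)]=\E[Y^2\rme^{-Y^2/2}]\geq\rme^{-81/2}$. As $b\leq c_0$, after decreasing $c_0$ if necessary, there is a numerical constant $c_2>0$ such that
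\begin{equation}\label{eq:main-term}
\sum_{t=1}^n\E[X_{t-1}H_t]\geq c_2\sqrt n\;.
\end{equation}

We now combine \eqref{eq:ibp}, \eqref{eq:claim} and~\eqref{eq:main-term}. Since $n^{-1}\sum_t\|D_t\|_2\leq\sqrt{\cB_0}$,
\[
\frac2n\sum_{t=1}^n\E[D_tUW_t]=\frac1{n\sqrt m}\sum_{t=1}^n\big(\E[X_{t-1}H_t]-\E[D_t\Delta_t]\big)\geq\frac1{\sqrt{nm}}\Big(c_2-C\frac{\sqrt{\cB_0}}b\Big)\;.
\]
Inequality~\eqref{eq:key} follows from~\eqref{eq:Beta} and $M\leq m\leq2M$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:minimax}}\label{app:minimax}

We first show that, for all $n$ and all predictors,
\begin{equation}\label{eq:classical}
\cE_n(\widehat X,\cG)\geq c/M_0\;.
\end{equation}
This is the rate found by \citet{GRS15} for $n=T$. We include a proof because we need it for every $n$.

Take $M=\lceil M_0\rceil$, so that $b^2\geq c_0^2/M$. Draw $\theta$ as in~\eqref{eq:bumps}, with $a_0,\dots,a_n$ independent of density $p$, and draw $\xi\sim\mu_0$ independently. At least a quarter of the dates in $\{1,\dots,n\}$ have the form $t=4jM+h$ with $j\geq0$ and $1\leq h\leq M$. For such a date, $\theta(t/T)=a_j$. Put $D_t=\widehat X_t-a_jX_{t-1}$ and
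\[
S=\frac{p'(a_j)}{p(a_j)}+\sum_{s<t}\phi(s/M-4j)\,\xi_sX_{s-1}\;.
\]
By conditioning on $\theta$ and Burkholder's inequality, $\|X_{t-1}S\|_2\leq C(1/b+\sqrt M)\leq C\sqrt M$. If $D_t\in L^2$, integration by parts in $a_j$, as in~\eqref{eq:ibp}, gives $\E[D_tX_{t-1}S]=\E[X_{t-1}^2]\geq1$. Hence $\E[D_t^2]\geq c/M$ in all cases, and~\eqref{eq:classical} follows from~\eqref{eq:iid-risk}.

Now let $M_1$ be the largest integer $M\geq1$ such that
\begin{equation}\label{eq:M1}
(M/T)^{2\beta}\leq\varrho(4M)\,(nM)^{-1/2}\;,
\end{equation}
with $M_1=0$ if there is none. Put $M_2=\max(M_1+1,\lceil M_0\rceil)$. Since $M_1\leq T^{4\beta/(4\beta+1)}$, we have $4M_2\leq T$ for $T\geq T_0$. Inequality~\eqref{eq:M1} fails at $M_2$, and $1/M_2\leq(M_2/T)^{2\beta}$. Taking $M=4M_2$ in~\eqref{eq:rate}, we obtain
\[
r_{n,T}\leq C\,(M_2/T)^{2\beta}\;.
\]
If $M_1<M_0$, then $M_2\leq2M_0$. Thus $r_{n,T}\leq C/M_0$, and~\eqref{eq:classical} concludes because $\cG\subset\cW$.

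If $M_1\geq M_0$, then $M_2\leq2M_1$ and $M_1$ satisfies~\eqref{eq:range}. By Theorem~\ref{thm:tradeoff}\ref{it:price} and~\eqref{eq:M1}, every predictor satisfies
\[
\cE_n(\widehat X,\cG)>c\Big(\frac{M_1}T\Big)^{2\beta}\qquad\text{or}\qquad
\cE_n(\widehat X,\cW)\geq c\,\frac{\varrho(4M_1)}{\sqrt{nM_1}}\geq c\Big(\frac{M_1}T\Big)^{2\beta}\;.
\]
In both cases $\cE_n(\widehat X,\cW)\geq c\,r_{n,T}$. The argument only involves $\cG$ and the laws $P_{a,\eta}$, so the last assertion of the theorem follows from Theorem~\ref{thm:example}\ref{it:three}. \qed

\end{document}
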